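# Learning Polynomial Neural Networks in Time Polynomial in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial neural network (PNN) with $d$ layers and activation $x^k$ has degree $k^{d-1}$. Under norm constraints, its sample complexity need not reflect this degree. We show that the cost of recovering its weights need not reflect it either. Fix $k\ge3$, take any network with non-increasing hidden widths of at least three, and perturb its weights by Gaussian noise of inverse-polynomial size. We recover all weights, up to the symmetries of the network, from floating-point evaluations of its scalar output at chosen inputs. The number of queries, the bits of precision and the running time are polynomial in both width and depth. The main step extracts one layer while treating everything beyond the next weight matrix as an arbitrary homogeneous polynomial, at a cost polylogarithmic in its degree.

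## 1 Introduction

Depth gives polynomial networks a very compact description. With $d$ layers of width $n$, at most $dn^2$ weights define a polynomial of degree $k^{d-1}$. A method that handles the network as a general polynomial of that degree is therefore exponential in the depth, or worse. It is natural to ask which costs of learning depend on the degree and which depend only on the size of the network.

For sample complexity, the degree can be avoided. Pan and Zhang [1], adapting Golowich, Rakhlin and Shamir [2], give depth-independent Rademacher bounds for norm-constrained PNNs. Vardi, Shamir and Srebro [3] give bounds that use only spectral norms. Pan and Zhang also name the computational complexity of PNNs as an open problem, and much less is known about it. Generic weights are determined by the function up to finitely many choices [5], but this does not say how to find them. Algebraic reconstruction algorithms pay polynomially for the degree [7, 8], and the recent algorithm of [6] requires an input-convex network.

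We solve the recovery problem in the smoothed query model, for every fixed $k\ge3$. An adversary chooses the weights of a network with non-increasing widths, and each weight receives Gaussian noise of size $\rho$. The learner chooses inputs and sees rounded outputs. Theorem 4.8 recovers every layer to relative accuracy $\varepsilon$, with probability $1-\gamma$, in
$$\mathrm{poly}\big(n,\ d,\ 1/\rho,\ 1/\gamma,\ \log(1/\varepsilon)\big)$$
bit operations. No sign, convexity or incoherence condition is imposed, and the depth is unrestricted. The queries are real when $k$ is odd and complex when $k$ is even. The learned network has small relative error under any fixed input distribution (Corollary 4.9). Weight recovery also tolerates biases and unknown lower-order terms in the activations (Corollary 4.10).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix, and the Euclidean norm of the coefficients of a polynomial. The $i$-th basis vector is $\mathbf 1_i$. Linear forms are identified with vectors, and the *direction* of $x\ne0$ is $x/\|x\|$. The integer $k\ge3$ is fixed, and $\sigma$ raises each entry to the power $k$.

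**Networks.** Let $n=n_0\ge n_1\ge\dots\ge n_{d-1}\ge3$ and $n_d=1$. For $W_j\in\mathbb R^{n_j\times n_{j-1}}$, put
$$\mathsf N_{W_j^d}(x)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_jx)),\qquad \mathsf N^{(d)}=\mathsf N_{W_1^d}.$$
For $0<\rho\le1$, the network is *$\rho$-smoothed* if $W_j=\bar W_j+\rho G_j$. Here the $\bar W_j$ are arbitrary fixed matrices of norm at most one, and all entries of the $G_j$ are independent standard Gaussians. The learner knows $k$, $\rho$ and the widths.

Rescaling or permuting neurons, with a compensating change in the next layer, preserves the function. We therefore fix a normalization. Put $\Lambda_0=I$ and write
$$W_j\Lambda_{j-1}^k=\Lambda_jV_j\quad(j<d),\qquad V_d=W_d\Lambda_{d-1}^k,$$
where $\Lambda_j$ is positive diagonal and $V_j$ has unit rows. A *normal form* is a tuple $V_j'=\Pi_jV_j\,\sigma(\Pi_{j-1})^{\mathsf T}$, where the $\Pi_j$ are signed permutation matrices, $\Pi_0=I$ and $\Pi_d=1$. Every normal form computes $\mathsf N^{(d)}$.

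**Queries.** An *$\eta$-oracle* for a homogeneous polynomial $f$ answers a query $x\neq0$ with a floating-point number equal to $f(x')$, for some complex $x'$ with $\|x'-x\|\le\eta\|x\|$. The errors may depend on $f$ and on the entire past. By homogeneity, returning $f(x)$ with relative error at most $\eta/2$ is a special case.

Rounding a query is absorbed in the same way, so we treat Gaussian query points as exact. Our algorithms abandon any trial that meets an undefined operation or exceeds its polynomial time budget.

**Size conventions.** Let $L$ be an integer that exceeds $n$, $d\log_2k$, $1/\rho$, $1/\gamma$, $\log_2(1/\varepsilon)$ and a large constant depending on $k$. We write
$$P=L^{O(1)},\qquad E=2^{L^{O(1)}}.$$
The exponents may grow from line to line. They depend only on $k$ and on the exponents in the hypotheses. *With high probability* (whp) means with probability $1-O(L^{-10})$.

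A point $x$ is *$\varrho$-regular* for $f$ if $f(x)\ne0$ and $|f(x+e)/f(x)-1|\le1/2$ for all complex $e$ with $\|e\|\le\varrho$.

## 3 Related Works

The bounds in [1, 2, 3] control additive error on a scale set by the weight norms, and they do not address finding the weights. Livni, Shalev-Shwartz and Shamir [4] give efficient training algorithms for shallow polynomial networks. For the architectures studied here, the following is known.

**Theorem 3.1** (Usevich, Borsoi, Dérand and Clausel [5]). *If $n_0\ge\dots\ge n_{d-1}\ge2$ and $k\ge3$, then a generic network has only finitely many representations, up to rescaling and permuting neurons.*

The closest algorithmic work is by Tang, Chen, Ding and Fang [6]. They recover input-convex polynomial networks from queries, using each recovered layer to query the next. We use the same peeling scheme, which also underlies the extraction of ReLU networks [12], but we have no convexity available.

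Garg, Kayal and Saha [7] and Shpilka and Tal [8] reconstruct sums of powers of low-degree polynomials. Their running times grow at least polynomially with the degree. Fiedler, Fornasier, Klock and Rauchensteiner [11] use Hessians to recover certain products of weights in deep smooth networks, and complete the identification heuristically.

Our starting point is two known observations about $f(x)=\sum_ia_i(w_i^{\mathsf T}x)^k$, where the $w_i$ form a basis.

- The Hessian of $f$ is singular on each hyperplane $w_i^\perp$. Kayal [9] finds the $w_i$ by factoring its determinant.
- Near a vector of the dual basis, the gradient of $f$ is parallel to the corresponding $w_i$ up to second order. This drives the tensor power method [10].

For a deep network the Hessian determinant has exponential degree, and the Hessian can have exponentially large eigenvalues even after normalization. It can also be singular at points unrelated to the first layer. Lemmas 4.4 and 4.6 overcome these difficulties.

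We use three standard facts.

- **(F1)** If $q$ has degree at most two and $s$ is uniform on a convex body, then $\Pr\big(|q(s)|\le t\,(\mathbb Eq^2)^{1/2}\big)=O(\sqrt t)$ for $q\neq0$ [14].
- **(F2)** The least singular value of a $\rho$-smoothed $r\times r$ matrix is at most $t$ with probability $O(t\sqrt r/\rho)$ [13].
- **(F3)** Homogeneous polynomials satisfy $\|pq\|\ge c\|p\|\|q\|$, where $c>0$ depends only on their degrees [15].

## 4 Efficient Learning of Polynomial Neural Networks

We first recover one layer and then iterate. A routine lemma on numerical differentiation is proved in the supplement.

### 4.1 Recovering One Layer of a Polynomial Neural Network

Throughout this subsection,
$$f(x)=h\big(A\,\sigma(Wx)\big).\tag{1}$$
The ingredients are as follows.

- $W\in\mathbb R^{r\times n}$ is fixed, with $3\le r\le n\le L$ and singular values in $[1/P,P]$.
- $h\neq0$ is **any** fixed real homogeneous polynomial in $m\le L$ variables. Its degree $D\ge1$ is known and satisfies $kD\le2^L$.
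- $A\in\mathbb R^{m\times r}$ is $\rho$-smoothed, with columns $a_i$.

Let $w_i$ be the direction of row $i$ of $W$. Until the end of the proof of Theorem 4.7 we assume $n=r$, and we let $v_i$ be the direction of column $i$ of $W^{-1}$.

At a point with $f(x)\ne0$, define homogeneous forms $\ell,\Delta_2,\Delta_3,\dots$ of degrees $1,2,3,\dots$ by
$$\Psi(e):=\left(\frac{f(x+e)}{f(x)}\right)^{1/D}=(1+\ell(e))^k+\sum_{s\ge2}\Delta_s(e).\tag{2}$$
Then $\ell=\nabla f/(kDf)$ and $\Delta_2(e)=\frac k2e^{\mathsf T}Se$, where $S=\nabla\ell+\ell\ell^{\mathsf T}$. Euler's identity gives $\ell(x)=1$ and $Sx=0$.

We often use the *neuron coordinates* $u=Wx$. This changes the norms of vectors and of forms of bounded degree by a factor of at most $P$. Put
$$z=A\sigma(u),\qquad \nu=\frac{\nabla h(z)}{Dh(z)},\qquad \xi_i=\nu^{\mathsf T}a_i,\qquad U=\operatorname{diag}(u).$$
In neuron coordinates the chain rule gives
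$$\ell_i=u_i^{k-1}\xi_i,\qquad S=U^{k-1}A^{\mathsf T}QA\,U^{k-1}+(k-1)\operatorname{diag}(u_i^{k-2}\xi_i).\tag{3}$$
The symmetric matrix $Q=k\nabla\nu+\nu\nu^{\mathsf T}$ depends only on $z$, and $\nu^{\mathsf T}z=1$.

**Lemma 4.1.** *Let $g\ne0$ be a polynomial of degree at most $D\le2^L$ in at most $L$ variables. Let $z$ be Gaussian with any mean and covariance $s^2I$. Then whp $\|\nabla g(z)\|\le PD|g(z)|/s$. With probability at least $1-2^{-L}$, the point $z$ is $(s/E)$-regular for $g$.*

*Proof.* Condition on all coordinates except $z_i$, and factor the resulting univariate polynomial, which is almost surely nonzero. Then $s|\partial_ig/g|$ is bounded by a sum of at most $D$ terms $X=s/|z_i-\lambda|$. Each satisfies $\Pr(X>t)\le1/t$, so $\mathbb E\min(X,Dt)\le1+\log(Dt)$ for $t\ge1$. A union bound for the truncation and Markov's inequality give
$$\Pr\Big(s\,|\partial_ig/g|>Dt\,(1+\log(Dt))\Big)\le2/t.$$
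Taking $t=L^{11}$ proves the first claim.

For the second, apply this inequality with $t=E$ to $g$ and all of its nonzero partial derivatives, of which there are at most $(D+1)^L$. With probability $1-2^{-L}$ we get $|\partial^\alpha g(z)|\le(E/s)^{|\alpha|}|g(z)|$ for every $\alpha$. Taylor's formula then yields $|g(z+e)/g(z)-1|\le\exp(E\|e\|_1/s)-1$. ∎

For fixed $x$, the vector $z$ is Gaussian with covariance $\rho^2\|\sigma(u)\|^2I$. Hence, if $1/P\le\|x\|\le P$, then whp
$$\|A\|\le P,\qquad 1/P\le\|\nu\|\le P,\qquad x\text{ is }(1/E)\text{-regular for }f.\tag{4}$$
At such a point, Cauchy's estimates show that $\ell,\Delta_2,\dots,\Delta_{2k-1}$ are bounded by $E$ and are $E$-Lipschitz within distance $1/E$. By Lemma 6.1, an $\eta$-oracle lets us compute them to within $E\eta^{1-1/L}$.

**Lemma 4.2.** *Fix $x$ within $\delta\le1/2$ of $\pm v_j$. Then whp the direction of $\ell$ at $x$ is within $P\delta^2$ of $\pm w_j$.*

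*Proof.* In the input coordinates, $\ell=\sum_iu_i^{k-1}\xi_iW^{\mathsf T}\mathbf 1_i$. By (4), the terms with $i\ne j$ have total norm at most $P\delta^{k-1}\le P\delta^2$. Also $\|\ell\|\ge1/\|x\|$, because $\ell(x)=1$. ∎

Thus an estimate of $v_j$ gives a better estimate of $w_j$. To go back from $w_j$ to $v_j$, we need an estimate that is uniform over all symmetric matrices, however large. Its first half is the averaging argument of Wegner [16].

**Lemma 4.3.** *Let $\Sigma$ be a diagonal sign matrix of size between $2$ and $L$, and let $\omega=1/P$ be given. There is a random matrix $M$ with $\|M-I\|\le\omega$ such that, for each symmetric $Z$, whp $H=(M^{\mathsf T}ZM+\Sigma)^{-1}$ exists and*
$$\|H\|\le P,\qquad |H_{11}|\ge\|H\|/P.\tag{5}$$

*Proof.* Let $c>0$ be a small constant. Take $t$ uniform in $[0,c\omega]$ and put $M_1=(I+t\Sigma)^{-1/2}$. Then
$$M_1ZM_1+\Sigma=M_1(Z+\Sigma+tI)M_1.$$
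Whp $-t$ is at distance at least $1/P$ from every eigenvalue of $Z+\Sigma$. The inverse $H'$ of the displayed matrix then has norm at most $P$.

Independently, take $s\perp\mathbf 1_1$ with its other coordinates independent and uniform in $[-c\omega/L,c\omega/L]$. Put
$$\theta=\frac{\mathbf 1_1+s}{\sqrt{1+\Sigma_{11}s^{\mathsf T}\Sigma s}},\qquad\text{so that}\qquad\theta^{\mathsf T}\Sigma\theta=\Sigma_{11}.$$
Let $R$ be the $\Sigma$-orthogonal reflection along $\mathbf 1_1$ followed by the one along $\mathbf 1_1+\theta$. Then $R^{\mathsf T}\Sigma R=\Sigma$, $R\mathbf 1_1=\theta$ and $\|R-I\|=O(\|s\|)$. The matrix $R^{-\mathsf T}=\Sigma R\Sigma$ also preserves $\Sigma$.

Set $M=M_1R^{-\mathsf T}$. Then $H=R^{\mathsf T}H'R$ and $H_{11}=\theta^{\mathsf T}H'\theta$. The quadratic polynomial $(\mathbf 1_1+s)^{\mathsf T}H'(\mathbf 1_1+s)$ has coefficient norm at least $\|H'\|$. Expanding in Legendre polynomials shows that its root mean square on the cube is at least $\|H'\|/P$. Now apply (F1). ∎

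**Lemma 4.4.** *Fix $x$ with $\|x\|\le P$, $|w_j^{\mathsf T}x|\le\delta$, and $|w_i^{\mathsf T}x|\ge1/P$ for all $i\ne j$. Whp the following holds. Let $\hat\ell,\hat S$ be any estimates of $\ell,S$ with error at most $\delta/E$. Then every unit vector $c\perp\hat\ell$ that minimizes $\|\hat Sc\|$ up to an additive $\delta$ is within $P\delta$ of $\pm v_j$.*

*Proof.* We may assume that $j=1$ and $\delta\le1/P$. Work in neuron coordinates, and put $\mathcal I=\{1,\dots,r-1\}$ and $\mathcal J=\mathcal I\setminus\{1\}$. Let $\tilde u$ be $u$ with its first entry replaced by $1$. For $i\in\mathcal I$ define
$$t_i=\sqrt{(k-1)|\tilde u_i^{k-2}\xi_i|},\qquad \alpha_i=\tilde u_i^{k-1}a_i/t_i,\qquad \Sigma_{ii}=\operatorname{sign}(\tilde u_i^{k-2}\xi_i).$$
Let $\alpha$ have columns $\alpha_i$, and put $B=\alpha^{\mathsf T}Q\alpha+\Sigma$ and $T=\operatorname{diag}(u_1^{k-1}t_1,t_2,\dots,t_{r-1})$. By (3),
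$$S_{\mathcal I\mathcal I}=TBT+(k-1)\xi_1\big(u_1^{k-2}-u_1^{2k-2}\big)\mathbf 1_1\mathbf 1_1^{\mathsf T}.\tag{6}$$

*Step 1: whp $H=B^{-1}$ satisfies (5).* Condition on a value of $z$ with $\|z\|\le P$ and $1/P\le\|\nu\|\le P$. This fixes $Q$ and $\nu$. Put $y=\sigma(u)$. The rows of $(a_1,\dots,a_{r-1})$ are now independent Gaussians with means of norm at most $P$ and covariance
$$\rho^2\big(I-y_{\mathcal I}y_{\mathcal I}^{\mathsf T}/\|y\|^2\big).$$
Its least eigenvalue is $\rho^2y_r^2/\|y\|^2\ge1/P$. Hence whp $|\xi_i|$ and $t_i$ lie in $[1/P,P]$ for all $i\in\mathcal I$. So for a suitable $P_1=L^{O(1)}$, whp $\alpha$ lies in
$$\Omega=\{\alpha:\ \|\alpha\|\le P_1,\ \ |\nu^{\mathsf T}\alpha_i|\ge1/P_1\text{ for all }i\}.$$

The inverse change of variables is $a_i=\kappa_i|\nu^{\mathsf T}\alpha_i|\,\alpha_i$, with constants $1/P\le|\kappa_i|\le P$. Its Jacobian is proportional to $|\nu^{\mathsf T}\alpha_i|^m$. The density $p$ of $\alpha$ therefore satisfies $\|\nabla\log p\|\le P$ on the set defined like $\Omega$ with $2P_1$ in place of $P_1$. Also, $\Sigma$ is determined by the signs of the $\nu^{\mathsf T}\alpha_i$.

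It follows that there is $\omega=1/P$ with the following property. If $\alpha\in\Omega$ and $\|M-I\|\le\omega$, then $\alpha M^{-1}$ has the same sign matrix as $\alpha$, and
$$p(\alpha M^{-1})\,|\det M|^{-m}\ge p(\alpha)/2.$$
Let $\mathcal B_\Sigma$ be the set of points of $\Omega$ with sign matrix $\Sigma$ at which (5) fails. Integrating the last inequality gives
$$\Pr(\alpha\in\mathcal B_\Sigma)\le2\Pr(\alpha M\in\mathcal B_\Sigma).$$
The event on the right implies that $\alpha$ has sign matrix $\Sigma$ and that (5) fails for $M^{\mathsf T}(\alpha^{\mathsf T}Q\alpha)M+\Sigma$. Average over an independent $M$ from Lemma 4.3. The right side becomes at most $O(L^{-10})\Pr(\alpha\text{ has sign matrix }\Sigma)$. Summing over $\Sigma$ proves the claim.

*Step 2: a gap in the singular values.* Put $\mu=1/\|H\|\ge1/P$. The identity
$$(B_{\mathcal J\mathcal J})^{-1}=H_{\mathcal J\mathcal J}-H_{\mathcal J1}H_{1\mathcal J}/H_{11}$$
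and (5) show that this inverse has norm at most $P/\mu$. By (6), $\|Sb\|\ge\mu\|b\|/P$ for every $b$ supported on $\mathcal J$. Since $Su=0$ and $\|\ell\|\le P$, the same bound holds on the subspace $\{b-\ell(b)u\}$ of $\ell^\perp$, which has dimension $r-2$.

Next define $c$ by $c_1=1$, $c_r=0$, and $c_i=T_{11}H_{i1}/(t_iH_{11})$ for $i\in\mathcal J$. Then $\|c-\mathbf 1_1\|\le P\delta$ and
$$TBT\,c_{\mathcal I}=T_{11}^2\mathbf 1_1/H_{11}.$$
As $k\ge3$, (6) gives $\|(Sc)_{\mathcal I}\|\le P\mu\delta+P\delta\le P\mu\delta$. The last coordinate of $Sc$ obeys the same bound, because $u^{\mathsf T}S=0$ and $|u_r|\ge1/P$. By (3), $|\ell(c)|\le P\delta$. So $c^*=c-\ell(c)u$ lies in $\ell^\perp$, is within $P\delta$ of $\mathbf 1_1$, and satisfies $\|Sc^*\|\le P\mu\delta$.

*Step 3: conclusion.* Return to the input coordinates. The second smallest singular value of $S$ restricted to $\ell^\perp$ is at least $\mu/P$. Hence all unit vectors $c\in\ell^\perp$ with $\|Sc\|\le P\mu\delta$ agree up to sign within $P\delta$. By Step 2, one of them is within $P\delta$ of $v_1$. Finally, $\|S\|\le E$ by (4). So errors of size $\delta/E$, with a larger $E$, change the relevant vectors and values $\|Sc\|$ by at most $\delta\le P\mu\delta$. ∎

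*Remark 4.1.* No upper bound on $\mu$ was used. The Hessian need not be small in the direction we seek. It only needs to be much smaller there than in the other directions of $\ell^\perp$.

A random point satisfies the hypothesis of Lemma 4.4 with inverse-polynomial probability. The remaining starting points may produce false candidates, so we need a certificate. Call $x$ *$(\zeta,P_0)$-flat* if $f(x)\ne0$ and

1. $\|\Delta_s\|\le\zeta$ for all $2\le s\le2k-1$ with $s\ne k$;
2. $\|\ell\|\le P_0$ and $\|\Delta_k\|\le P_0$;
3. $\|\partial_b\Delta_k\|\ge\|b\|/P_0$ for all $b\perp x$.

Here $\partial_b$ differentiates a form in its variable $e$. Condition 3 is a singular value computation.

**Lemma 4.5.** *There is $P_0=L^{O(1)}$ such that whp the following holds for all $j$, all $\lambda\in[1,2]$ and all $\tau\le1/E$. Every point within $\tau$ of $\pm\lambda v_j$ is $(E\tau,P_0)$-flat, and the direction of $\ell$ there is within $E\tau$ of $\pm w_j$.*

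*Proof.* At $v_j$ we have $u=u_j\mathbf 1_j$ and $z=u_j^ka_j$. By homogeneity of $h$, in neuron coordinates,
$$\Psi(e)=(1+e_j/u_j)^k\left(\frac{h\big(z+(1+e_j/u_j)^{-k}\sum_{i\ne j}e_i^ka_i\big)}{h(z)}\right)^{1/D}=(1+e_j/u_j)^k+\sum_{i\ne j}\xi_ie_i^k+O(\|e\|^{2k}).$$
So $\ell$ points along the $j$-th row, the forms in condition 1 vanish, and $\Delta_k=\sum_{i\ne j}\xi_ie_i^k$.

Here $\nu$ depends only on $a_j$. By (4) and the independence of the columns, whp $1/P\le|\xi_i|\le P$ for all $i\neq j$, which gives conditions 2 and 3. Enlarging the exponents makes this and (4) hold for all $j$ at once. Homogeneity and the Lipschitz bound following (4) finish the proof. ∎

The converse is the more delicate direction. We show that small changes of the next layer destroy every false flat point.

**Lemma 4.6.** *Fix $P_0,P_1=L^{O(1)}$ and $\zeta\le1/E$. Call $x$ false if $\|x\|\le3$, $x$ is $(\zeta,P_0)$-flat, and the direction of $\ell$ is farther than $1/P_1$ from every $\pm w_j$. Whp the set of false points has volume at most $E\zeta^r$.*

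*Proof.* Work in neuron coordinates, and regard $\Theta=(\Delta_{k-1},\Delta_{2k-2})$ as a rational map of the pair $(u,A)$. Let $\mathcal Z$ be the set of pairs for which $\|A\|\le P$ and $W^{-1}u$ is false. Since $2\le k-1<k<2k-2$, we have $\|\Theta\|\le P\zeta$ on $\mathcal Z$. We claim that the $r$-th singular value of the Jacobian of $\Theta$ is at least $1/P$ on $\mathcal Z$.

*Moving $u$.* When $u$ moves in direction $b$, we have $\dot\Psi=\partial_b\Psi-k\ell(b)\Psi$. Comparing degrees in (2) gives
$$\dot\Delta_s=\partial_b\Delta_{s+1}-k\ell(b)\Delta_s-\tbinom{k-1}{s-1}\ell^{s-1}\partial_b\Delta_2.$$
By flatness,
$$\dot\Theta=(\partial_b\Delta_k,\ 0)+O(P\zeta\|b\|).\tag{7}$$
By condition 3, $\|\partial_b\Delta_k\|\ge\|b\|/P$ on a subspace of dimension $r-1$.

*Moving $A$.* Since $\ell(u)=1$, some $j$ has $\ell_ju_j\ge1/r$, and hence $|\ell_j|,|u_j|\ge1/P$. For $i\ne j$, replace $a_i$ by $a_i+ta_j$ and differentiate at $t=0$. Then $\dot f=u_i^k\,\partial_jf/(ku_j^{k-1})$, so
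$$\dot\Psi(e)=\frac{(u_i+e_i)^k}{k(u_j+e_j)^{k-1}}\,\partial_j\Psi(e)-\frac{u_i^k\ell_j}{u_j^{k-1}}\,\Psi(e).$$
In particular $\|\dot\Theta\|\le P$.

Up to degree $2k-1$, the series $\Psi$ equals $(1+\ell)^k+\Delta_k$ with coefficient errors $O(P\zeta)$. Let $q_s$ be the part of degree $s$ of $\partial_j[(1+\ell)^k+\Delta_k]$. It vanishes for $s\ge k$, and $q_{k-2}=k(k-1)\ell_j\ell^{k-2}$. Therefore, on the hyperplane $e_j=0$,
$$\dot\Delta_{2k-2}=\frac{e_i^{k-1}}{ku_j^{k-1}}\,R_i+O(P\zeta),\qquad R_i=ku_iq_{k-1}+e_iq_{k-2}.$$

As $r\ge3$, there are distinct indices $i,i'\ne j$. Choose a unit vector $(\lambda,\lambda')$ with $\lambda u_i+\lambda'u_{i'}=0$. The unknown form $q_{k-1}$ cancels:
$$\lambda R_i+\lambda'R_{i'}=k(k-1)\,\ell_j\,(\lambda e_i+\lambda'e_{i'})\,\ell(e)^{k-2}.$$
Because the point is false, the restriction of $\ell$ to $e_j=0$ has norm at least $1/P$. By (F3), the right side has norm at least $1/P$. So one of the two variations has $\|\dot\Delta_{2k-2}\|\ge1/P$.

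This variation and those in (7) give a block triangular map on an $r$-dimensional space, up to an error $O(P\zeta)$. Its diagonal blocks are bounded below by $1/P$, and its off-diagonal block is bounded by $P$. The variation of $A$ has norm $\|a_j\|\le P$. This proves the claim.

*Volume.* By the Cauchy–Binet formula, at each point of $\mathcal Z$ some $r\times r$ minor of the Jacobian has absolute value at least $1/E$. There are at most $E$ minors. Fix one, and fix all variables other than the $r$ that it involves.

The $r$ selected components of $\Theta$ have numerators and denominators of degree $O(D)$. By Bézout's theorem, each value has at most $O(D)^r\le E$ nonsingular preimages. On $\mathcal Z$ the values lie in a cube of side $2P\zeta$. By the area formula, the part of this slice of $\mathcal Z$ where the minor is at least $1/E$ has measure at most $E\zeta^r$.

The other variables range over a box of volume at most $E$, and the density of $A$ is at most $E$. So the expected volume of the false set, on the event $\|A\|\le P$, is at most $E\zeta^r$. Markov's inequality completes the proof. ∎

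**Theorem 4.7.** *There is a constant $C$ such that the following holds for $\eta=2^{-\beta}$ with $L^C\le\beta\le2^{L/2}$. Given an $\eta$-oracle for (1), an algorithm makes real queries, runs in time $\mathrm{poly}(L,\beta)$, and outputs $w_1,\dots,w_r$, up to order and signs, with error at most $E\eta^{1-1/L}$. It fails with probability $O(L^{-8})$ over $A$ and its own coins.*

*Proof.* We choose $\delta_0=1/P$, then $\tau=1/E$, and then $C$. Put $\delta_*=E\eta^{1-1/L}$. Take this $E$ so large that, at points satisfying (4), the errors from Lemma 6.1 are admissible in Lemma 4.4 with $\delta=\delta_*$ and move the direction of $\ell$ by at most $\delta_*/2$.

*Refinement.* A round at scale $\delta\in[\delta_*,\delta_0]$ takes a unit vector $\hat w$ and uses fresh standard Gaussian vectors $g,g',g''$.

1. Put $x=g-(\hat w^{\mathsf T}g)\hat w+\delta^{0.9}g'$.
2. Estimate $\ell$ and $S$ at $x$, and let $\hat v$ be the minimizer in Lemma 4.4.
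3. Replace $\hat w$ by the estimated direction of $\ell$ at $\hat v+\delta^{0.8}g''$.

Suppose the round starts within $\delta$ of $\pm w_j$. Conditional on $A$ and the past, the law of $x$ is within total variation $P\delta^{0.1}$ of the law obtained by putting $w_j$ in place of $\hat w$. That law does not depend on $A$. Under it, whp $\|x\|\le P$, $|w_j^{\mathsf T}x|\le P\delta^{0.9}$ and $|w_i^{\mathsf T}x|\ge1/P$ for $i\ne j$. So (4) and Lemma 4.4 apply, and $\hat v$ is within $P\delta^{0.9}$ of $\pm v_j$.

In the same way, the point in step 3 is within total variation $P\delta^{0.1}$ of $\pm v_j+\delta^{0.8}g''$. We apply (4) and Lemma 4.2 to both signs. For small enough $\delta_0$, the new $\hat w$ has error at most
$$P\delta^{1.6}+\delta_*/2\le\max(\delta^{1.5},\delta_*).$$
The probability that the round starts correctly and then fails is $O(L^{-10})$.

A *run* starts at $\delta_0$, updates $\delta\leftarrow\max(\delta^{1.5},\delta_*)$, and ends with one round at $\delta_*$. It has at most $L$ rounds. A successful run returns $\hat w$ within $\delta_*$ of $\pm w_j$ and $\hat v$ within $P\delta_*^{0.9}$ of $\pm v_j$.

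*Search.* Perform $\lceil L/\delta_0\rceil$ runs, each using a standard Gaussian $x$ in its first step. Except with exponentially small probability, every $j$ has a run that starts with $|w_j^{\mathsf T}x|\le\delta_0$. The first such starting point is independent of $A$, and whp it meets the hypotheses of Lemma 4.4. So, with probability $1-O(L^{-8})$, every $j$ has a successful run.

*Certification.* For the output $\hat v$ of each run, draw a test point $x=\lambda\hat v+\tau g$ with $\lambda$ uniform in $[1,2]$. Conditional on $A$ and the past, its density is at most $\tau^{1-r}$. Apply Lemma 4.1 to $f$ itself. Except with probability $P2^{-L}$, all test points are $(\tau/E)$-regular and have $\|g\|\le P$. For large $C$ we can then estimate their forms to within $\tau/P$, and we also have $P\delta_*^{0.9}\le\tau$.

By Lemma 4.5, the test point of a successful run is $(\zeta,P_0)$-flat, where $\zeta=E_0\tau$ and $E_0=2^{L^{O(1)}}$ does not depend on $\tau$. Accept a test point if its estimated forms are $(2\zeta,2P_0)$-flat, and record the estimated direction of $\ell$. Every successful run is accepted, and every accepted point is $(3\zeta,3P_0)$-flat.

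Apply Lemma 4.6 with these parameters and $P_1=2/\delta_0$. On its event, a given test point is false with probability at most
$$\tau^{1-r}\cdot E\,(3E_0\tau)^r\le E\tau.$$
This $E$ does not depend on $\tau$, so we may choose $\tau$ with $E\tau\le2^{-L}$. Then whp no test point is false.

Every recorded direction is now within $\delta_0$ of some $\pm w_j$, and every $j$ occurs. The vectors $\pm w_j$ are $1/P$ apart, which exceeds $10\delta_0$ for small $\delta_0$. Clustering up to sign selects one representative for each $j$. A final run from each representative reduces its error to $\delta_*$.

*The case $n>r$.* Draw a standard Gaussian $\Gamma\in\mathbb R^{n\times r}$. Then $W\Gamma$ is $(WW^{\mathsf T})^{1/2}$ times a square Gaussian matrix, so by (F2) its singular values lie in $[1/P,P]$ whp. Run the algorithm on $f(\Gamma\,\cdot)$. Since $f$ factors through $W$, a $\varrho$-regular point $x$ of $f(\Gamma\,\cdot)$ gives a $(\varrho/P)$-regular point $\Gamma x$ of $f$. We can therefore estimate derivatives of $f$ and restrict them. In the last step of each final run, output the direction of the unrestricted gradient. The proof of Lemma 4.2 applies to it unchanged. ∎

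### 4.2 Recovering All Layers of a Polynomial Neural Network

Theorem 4.7 loses only a $1/L$ fraction of the available bits, plus an additive polynomial. This allows it to be used $d$ times.

**Theorem 4.8.** *Fix $k\ge3$ and let $\varepsilon,\gamma\in(0,1)$. Let $\mathsf N^{(d)}$ be a $\rho$-smoothed network with $n=n_0\ge\dots\ge n_{d-1}\ge3$ and $n_d=1$. There is a randomized algorithm that sees only values of $\mathsf N^{(d)}$ with relative error $2^{-\beta}$ at inputs of its choice. With probability at least $1-\gamma$ over the smoothing and its coins, it outputs matrices satisfying*
$$\|\hat V_j-V_j'\|\le\varepsilon\|V_j'\|\qquad(j=1,\dots,d)$$
*for some normal form $(V_j')$. The precision $\beta$, the number of queries and the number of bit operations are at most*
$$\mathrm{poly}\big(n,d,1/\rho,1/\gamma,\log(1/\varepsilon)\big),$$
*where the polynomial depends only on $k$. For odd $k$, all queries are real.*

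*Proof.* *Conditioning does not deteriorate with depth.* Whp every entry of every $W_j$ has absolute value at least $1/P$. By (F2) applied to square submatrices, whp all singular values of all $W_j$ lie in $[1/P,P]$.

Put $\bar\Lambda_j=\Lambda_j/\|\Lambda_j\|$. One diagonal entry of $\bar\Lambda_{j-1}$ equals $1$, so every row of $W_j\bar\Lambda_{j-1}^k$ has length in $[1/P,P]$. Thus $\Lambda_j$ has condition number at most $P$. This did not use the condition number of $\Lambda_{j-1}$, so the exponent is the same for all $j$. Consequently $W_j\bar\Lambda_{j-1}^k$ and $V_j$ have singular values in $[1/P,P]$, uniformly over $j<d$.

*The stages.* Given the signed permutations, define
$$f_j(y)=\mathsf N_{W_j^d}\big(\Lambda_{j-1}^k\,\sigma(\Pi_{j-1})^{\mathsf T}y\big).$$
Then $f_1=\mathsf N^{(d)}$, $f_j(y)=f_{j+1}(\sigma(V_j'y))$ and $f_d(y)=V_d'y$. For $j<d$, the function $f_j$ has the form (1) with
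$$W=W_j\bar\Lambda_{j-1}^k\,\sigma(\Pi_{j-1})^{\mathsf T},\qquad A=W_{j+1}.$$
Here $h(z)$ is a power of $\|\Lambda_{j-1}\|$ times $\mathsf N_{W_{j+2}^d}(\sigma(z))$, or times $z$ when $j=d-1$. It is almost surely nonzero.

Stage $j$ applies Theorem 4.7 to a $2^{-\beta_j}$-oracle for $f_j$. It then applies a fresh uniform signed permutation to the output rows, producing $\hat V_j$. On success, this defines $\Pi_j$ and gives
$$\|\hat V_j-V_j'\|\le\delta_j:=E\,2^{-(1-1/L)\beta_j}.$$
The extra randomization makes $\Pi_j$ uniform and independent of all the weights. So $(W,h)$ is independent of $A$ at every stage, as Theorem 4.7 requires.

To avoid conditioning on earlier successes, imagine that a failed stage is followed by a fresh uniform $\Pi_j$ and a valid oracle for $f_{j+1}$. This does not change the process before its first failure. A union bound then gives total failure probability $O(dL^{-8})\le\gamma/2$.

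*Simulating the next oracle.* To query $f_{j+1}$ at $y$, compute $u$ with $\sigma(u)=y$, taking real roots when $k$ is odd. Query $f_j$ at $\hat V_j^{+}u$, where $+$ denotes the pseudoinverse. The answer is $f_{j+1}(\sigma(u'))$ for some $u'$ with $\|u'-u\|\le P\delta_j\|u\|$. Hence
$$\|\sigma(u')-y\|\le P\delta_j\|u\|^k\le P\delta_j\|y\|.$$
This is a $2^{-\beta_{j+1}}$-oracle for $f_{j+1}$, with
$$\beta_{j+1}=(1-1/L)\beta_j-P.$$
Each simulated query costs one query to the original network.

Since $d\le L$, every $\beta_j$ is at least $\beta_1/4-dP$. Take $\beta_1$ to be a sufficiently large fixed power of $L$. Then Theorem 4.7 applies at every stage, and all errors are below $\varepsilon$. Finally, query the linear function $f_d$ at the basis vectors to obtain $V_d'$. ∎

**Corollary 4.9.** *Let $\mathcal D$ be any distribution on $\mathbb R^n$ chosen independently of the smoothing. Within the same bounds, the algorithm outputs a network $\hat{\mathsf N}$ of the same architecture such that*
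$$|\hat{\mathsf N}(x)-\mathsf N^{(d)}(x)|\le\varepsilon\,|\mathsf N^{(d)}(x)|$$
*with probability at least $1-\gamma$ over the smoothing, the coins and $x\sim\mathcal D$.*

*Proof.* Fix $x\ne0$. The input $y$ to layer $j$ is independent of $W_j$, so whp $\|W_jy\|\ge\|y\|/P$ at every layer. Each $\Lambda_j$ has condition number at most $P$. Hence the corresponding input $y'$ in the normal form satisfies $\|V_j'y'\|\ge\|V_j'\|\|y'\|/P$.

Suppose the weights have relative error $\varepsilon'$. Then each layer, including its activation, turns a small relative error $\theta$ into at most $P(\theta+\varepsilon')$. The output has relative error at most $P^d\varepsilon'$. Taking $\beta_1$ to be a larger power of $L$ makes this less than $\varepsilon$. ∎

**Corollary 4.10.** *Suppose each hidden neuron instead uses its own unknown monic polynomial of degree $k$, with coefficients bounded by $B\ge1$. This includes the biased activations $(t+b)^k$. Then a normal form of $(W_1,\dots,W_d)$ can still be recovered as in Theorem 4.8, with an additional polynomial dependence on $\log B$.*

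*Proof.* Let $p$ be such a polynomial, let $t,s\in\mathbb C$, and put $\lambda=B+|s|^{1/k}$. There is $t'$ with $t'^k=p(t)+s$ and $|t'-t|=O(\lambda)$. Indeed, if $|t|=O(\lambda)$, any root works. Otherwise $p(t)+s=t^k(1+O(\lambda/|t|))$, and we take the principal root of the second factor.

Let $F_j$ be the function computed by layers $j,\dots,d$ of the modified network. We claim that for every $y$ there is a complex $e$ with $F_j(y)=\mathsf N_{W_j^d}(y+e)$ and $\|e\|\le R_j$, where
$$R_d=0,\qquad R_j=P\big(B+R_{j+1}^{1/k}\big).$$
This follows by downward induction: apply the previous paragraph to each neuron of layer $j$, and pull the resulting displacement back through $W_j^+$. The recursion gives $R_j\le(2PB)^2$ for all $j$.

Therefore $t^{-k^{d-1}}F_1(tx)=\mathsf N^{(d)}(x+e/t)$. Taking $t$ to be a power of two with $t\|x\|\ge R_1/\eta$ gives an $\eta$-oracle for $\mathsf N^{(d)}$. The proof of Theorem 4.8 uses nothing more. ∎

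*Remark 4.2.* Corollary 4.10 recovers the normalized weights, not the lower-order coefficients. The condition $k\ge3$ is necessary for Theorem 4.8. When $k=2$, the last two layers represent a quadratic form, which has a continuum of decompositions into signed squares.

## 5 Conclusion and Future Work

Smoothed polynomial networks with non-increasing widths can be recovered in time polynomial in their size, although their degree is exponential in the depth. Randomness in one weight matrix is enough to expose the preceding layer, whatever homogeneous polynomial follows it.

The algorithm needs chosen inputs and polynomially many bits of precision, and we have not optimized its exponents. Our argument does not cover learning from random examples, expanding layers, real queries for even $k$, or the identifiable layers of quadratic networks.

## 6 Supplement

Finite differences of fixed order would lose a constant fraction of the bits at every layer. We therefore use an order proportional to $L$.

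**Lemma 6.1.** *Let $f$ be a homogeneous polynomial in at most $L$ variables. Let $x$ be a real $(1/E)$-regular point with $\|x\|\le P$. For $\eta\le1/E$, with a sufficiently large $E$, an $\eta$-oracle allows us to compute all ratios $\partial^\alpha f(x)/f(x)$ with $|\alpha|\le2k$ to within $E\eta^{1-1/L}$. This uses $P$ real queries and time $\mathrm{poly}(L,\log(1/\eta))$. The same holds for $\ell,\Delta_2,\dots,\Delta_{2k-1}$.*

*Proof.* Let $\varrho=1/E$ be the given radius, and fix a real vector $e$ with $\|e\|\le1$. The function $g(t)=f(x+t\varrho e)/f(x)$ is bounded by $3/2$ on the complex unit disc, so its Taylor coefficients satisfy $|g_s|\le3/2$.

Put $q=2kL$, and let $\tau$ be a power of two within a factor two of $\eta^{1/q}$. For small $\eta$ we have $q\tau\le1/4$. Query the points corresponding to $t=0,\tau,\dots,(q-1)\tau$, and divide each answer by the first. By Cauchy's estimates, this gives each $g(i\tau)$ to within $E\eta$. The Taylor terms of degree at least $q$ contribute at most $3(q\tau)^q\le E\eta$.

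We thus know $\sum_{s<q}(g_s\tau^s)\,i^s$ to within $E\eta$ for $i=0,\dots,q-1$. By Cramer's rule, the inverse of this integer Vandermonde matrix has norm at most $E$. For $s\le2k$ we obtain $g_s$ to within
$$E\eta\,\tau^{-2k}\le E\eta^{1-1/L}.$$
Polarization gives the mixed derivatives from $P$ choices of $e$.

Finally, the coefficients of $\ell,\Delta_2,\dots,\Delta_{2k-1}$ are polynomials of bounded degree, with bounded coefficients, in these ratios. The ratios are at most $E$ by regularity, so the same error bound holds with a larger $E$. ∎
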